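# Persistent Contrastive Divergence with an Additive Mixing Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximum likelihood learning of an exponential family that is sampled by a Markov chain. Let $\tau$ be the relaxation time of the chain and $\kappa$ a condition number of the likelihood. Known guarantees pay a mixing time for every gradient step, which gives $\tilde O(\tau\kappa)$ sequential sampler steps, or $\tilde O(\tau\sqrt\kappa)$ with acceleration. We show that the two costs can be added instead of multiplied, given polynomially many parallel chains and a Gibbs-type sampler satisfying a curvature condition. Unmodified persistent contrastive divergence (PCD), with one sampler step per update, converges in $\tilde O(\tau+\kappa)$ steps. A variant with one discarded look-ahead sample converges in $\tilde O(\tau+\sqrt\kappa)$ steps. Up to logarithms, this is one mixing time plus the iteration count of Nesterov's method with exact gradients. We verify the condition for Glauber dynamics on high-temperature Boltzmann machines and for the proximal sampler on strongly log-concave families.

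## 1 Introduction

Boltzmann machines, Markov random fields and maximum entropy models are exponential families
$$\pi_\theta(dx)=\exp\big(\langle\theta,\varphi(x)\rangle-A(\theta)\big)\,\pi_0(dx).$$
Given the average $\mu$ of the features $\varphi$ over the data, regularized maximum likelihood is the problem
$$\min_{\theta\in\Theta}\ f(\theta):=A(\theta)-\langle\theta,\mu\rangle+\psi(\theta).\tag{1}$$
The problem is convex, but $\nabla A(\theta)=\mathbb E_{\pi_\theta}\varphi$ usually has to be estimated by Markov chain Monte Carlo.

One approach runs fresh chains to equilibrium before every gradient step. Domke (2015) showed that this is a polynomial-time scheme when the sampler mixes rapidly throughout $\Theta$. Its sequential cost is the mixing time multiplied by the number of gradient steps.

In practice, one keeps a pool of chains and advances each by a single step between parameter updates. This is stochastic maximum likelihood (Younes, 1988), also called persistent contrastive divergence (Tieleman, 2008). Domke closes by noting that his analysis does not cover this strategy. The difficulty is that the pool is stale, since it reflects the parameters of roughly the last $\tau$ updates. Stochastic approximation arguments treat this lag as an error. They control it by making the parameters move slowly relative to the chains, which brings the product back.

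We ask whether persistence can remove the product. Can PCD use the learning rate of exact gradient descent, and pay for mixing only once? We prove that it can for a class of Gibbs-type samplers, in which the lag acts as momentum.

### 1.1 Our Model and Assumptions

**Assumptions on the family.** The measure $\pi_0$ is a probability measure on a standard Borel space $\mathcal X$. The range of $\varphi:\mathcal X\to\mathbb R^p$ has diameter at most $D$. The set $\Theta$ is compact and convex with diameter at most $R$, and $\psi$ is continuous and convex on $\Theta$. Let $\theta^*$ solve (1), with value $f^*$. For linear rates we also assume
$$f(\theta)-f^*\ge\tfrac\lambda2|\theta-\theta^*|^2\qquad(\theta\in\Theta).\tag{2}$$
This follows from a ridge penalty or from a lower bound on the Fisher information.

**The sampler.** Fix a channel $Q(x,dy)$ that does not depend on $\theta$. Let $\pi_0(\cdot\mid y)$ be the posterior of $X\sim\pi_0$ given $Y\sim Q(X,\cdot)$. The posterior under $\pi_\theta$ is then
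$$\pi_\theta(dx\mid y)=\exp\big(\langle\theta,\varphi(x)\rangle-A_y(\theta)\big)\,\pi_0(dx\mid y).$$
One step of the sampler $P_\theta$ draws $Y\sim Q(x,\cdot)$ and then $X'\sim\pi_\theta(\cdot\mid Y)$. Erasing a random site gives Glauber dynamics. Adding Gaussian noise gives the proximal sampler.

For a distribution $\rho$ with posterior $\rho(\cdot\mid y)$, define
$$K(\rho,\theta):=\mathrm{KL}(\rho\|\pi_\theta),\qquad G(\rho,\theta):=\mathbb E_{Y\sim\rho Q}\,\mathrm{KL}\big(\rho(\cdot\mid Y)\,\|\,\pi_\theta(\cdot\mid Y)\big).$$
The chain rule gives
$$K(\rho,\theta)=G(\rho,\theta)+\mathrm{KL}(\rho Q\|\pi_\theta Q).\tag{3}$$
Thus $G$ is the relative entropy lost in the channel. For Glauber dynamics it is the excess pseudo-likelihood loss of $\theta$ on $\rho$.

**Assumptions on the sampler.** There are $\ell>0$ and $\tau,b\ge1$ such that the following hold for all $\theta\in\Theta$ and all $\rho$ with $K(\rho,\theta)<\infty$.

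- **(A1) Locality.** For all $x\in\mathcal X$ and $w\in\mathbb R^p$,
$$\mathbb E_{Y\sim Q(x,\cdot)}\big[A_Y(\theta+w)-A_Y(\theta)-\langle\nabla A_Y(\theta),w\rangle\big]\le\tfrac\ell2|w|^2.$$
- **(A2) Curvature.** $G(\rho P_\theta,\theta)\le(1-1/\tau)\,G(\rho,\theta)$.
- **(A3) Dissipation.** $K(\rho,\theta)-K(\rho P_\theta,\theta)\le b\,G(\rho,\theta)$, and $K(\rho P_\theta^t,\theta)\to0$ as $t\to\infty$.

Set $L:=\tau\ell$ and $\kappa:=L/\lambda$.

**Remark 1.1 (The constants).** Condition (A2) is the substantive assumption. It says that entropy production itself decays, as in the method of Bakry and Émery (1985), and it is stronger than rapid mixing. In the examples of Section 4, $b$ is at most logarithmic, $\tau$ has the order of the worst-case relaxation time, and $L$ has the order of the worst-case smoothness constant of $A$. In other models $\tau\ell$ may exceed the smoothness constant, and the gain in Table 1 is then smaller.

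| Method | Sampler assumption | Under (2) | Without (2) |
|---|---|---|---|
| Restarted chains (Domke, 2015) | Rapid mixing | $\tilde O(\tau\kappa)$ | $\tilde O(\tau LR^2/\epsilon)$ |
| Restarted chains with inexact acceleration (Schmidt et al., 2011) | Rapid mixing | $\tilde O(\tau\sqrt\kappa)$ | $\tilde O(\tau R\sqrt{L/\epsilon})$ |
| **PCD (this work)** | (A1)–(A3) | $\tilde O(\tau+\kappa)$ | $\tilde O(\tau+LR^2/\epsilon)$ |
| **Look-ahead PCD (this work)** | (A1)–(A3) | $\tilde O(\tau+\sqrt\kappa)$ | $\tilde O(\tau+R\sqrt{L/\epsilon})$ |

*Table 1. Sequential sampler steps to reach excess loss $\epsilon$, with polynomially many parallel chains. In the first two rows we substitute $L$ for the smoothness constant and $\tilde O(\tau)$ for the mixing time.*

### 1.2 Contributions

We prove that PCD converges from any starting parameter at learning rate $1/(2L)$. This is the scale used by gradient descent with exact gradients. After a burn-in of $\tilde O(\tau)$ steps, PCD satisfies the usual bound for that method, up to an error that vanishes as the pool grows.

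We also analyze *look-ahead PCD*, which estimates the gradient from one extra sampler step and then discards that step. It tolerates the learning rate $1/\ell=\tau/L$, and this yields the accelerated bounds in Table 1. To our knowledge, these are the first guarantees for likelihood training in which the mixing time is added to the exact-gradient iteration count.

The improvement concerns sequential steps. Our bound on the number of chains is polynomial but large, and we do not claim to reduce the total work.

The proof rests on an identity: the next change in the pool's feature average is exactly $\nabla_\theta G$. The parameter therefore moves like a particle with inertia in the potential $G$, while the sampler removes energy by contracting $G$. An information-theoretic argument handles the dependence between chains.

### 1.3 Related Work

**Learning with persistent chains.** Stochastic approximation analyses include Younes (1988), Atchadé et al. (2017), Karimi et al. (2019) and De Bortoli et al. (2021). They control the bias through small learning rates or long sampling phases. Valsecchi Oliva et al. (2025) analyze a noisy Langevin version of PCD, with an error proportional to the ratio of the two time scales. Under convexity assumptions, Chamon et al. (2024) prove sublinear convergence of the time-averaged sampling error for a single-particle primal-dual Langevin method. Tieleman and Hinton (2009) propose fast weights as an empirical remedy for the lag.

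**Staleness and momentum.** Mitliagkas et al. (2016) observed that memoryless delays act as momentum in expectation. Potentials that contain the expected next stale update are used by Schmidt et al. (2017) for SAG and by Glasgow and Wootters (2020) for asynchronous SAGA. We use the same device, with a sampling distribution in place of a table of gradients. Pairing a squared velocity with a storage function also appears in the passivity analysis of population games (Fox and Shamma, 2013).

**Entropy methods.** The link between one Gibbs step and the pseudo-likelihood gradient is due to Hyvärinen (2006). Caputo et al. (2009) study the decay of entropy production for discrete chains. Our treatment of the proximal sampler (Lee et al., 2021; Chen et al., 2022) is close to the Fisher information contraction of Wibisono (2025). Our information bound uses the direct-sum argument of Bar-Yossef et al. (2004).

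### 1.4 Organization

Section 2 gives the algorithms. Section 3 states the main theorem and the lemmas behind it. Section 4 treats two model classes, and Section 5 lists open questions. All proofs are in the appendices.

### 1.5 Notation

We write $|\cdot|$ for the Euclidean norm, $m(\rho):=\mathbb E_\rho\varphi$, and $\mathrm{Ent}_\nu F:=\mathbb E_\nu[F\log F]-\mathbb E_\nu F\,\log\mathbb E_\nu F$. The notation $\tilde O$ hides $b$ and logarithmic factors. For a learning rate $\alpha$, let
$$\mathrm{prox}(z):=\arg\min_{\theta\in\Theta}\Big\{\psi(\theta)+\frac{|\theta-z|^2}{2\alpha}\Big\}.$$

## 2 The PCD and Look-Ahead PCD Algorithms

A flag $\chi\in\{0,1\}$ selects the algorithm: $\chi=0$ is PCD and $\chi=1$ is look-ahead PCD.

> **Algorithm 1.** *Input:* $\theta_0\in\Theta$, a distribution $\rho_0$ with $K(\rho_0,\theta_0)<\infty$, and $\alpha$, $N$, $\chi$.
>
> Draw $X_0^1,\dots,X_0^N$ independently from $\rho_0$. For $k=1,2,\dots$:
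>
> 1. Each chain $j$ draws $X_k^j\sim P_{\theta_{k-1}}(X_{k-1}^j,\cdot)$.
> 2. If $\chi=0$, set $Z_k^j=X_k^j$. If $\chi=1$, draw $Z_k^j\sim P_{\theta_{k-1}}(X_k^j,\cdot)$.
> 3. Let $M_k$ be $\frac1N\sum_j\varphi(Z_k^j)$, with each coordinate rounded to the nearest multiple of $1/N$.
> 4. Set $\theta_k=\mathrm{prox}\big(\theta_{k-1}-\alpha(M_k-\mu)\big)$.

Rounding has no effect when the features are integer-valued, as in a Boltzmann machine. In both cases the chain continues from $X_k^j$.

For the analysis we follow the conditional law of one chain. Let $\mathcal F_k=\sigma(M_1,\dots,M_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$, and define
$$\rho_k:=\mathrm{Law}(X_k^1\mid\mathcal F_k).$$
Both $\theta_k$ and $\rho_k$ are $\mathcal F_k$-measurable. The effects of a finite pool are measured by
$$\iota_k:=\mathbb E\,\mathrm{KL}(\rho_{k+1}\|\rho_kP_{\theta_k}),\qquad \xi_k:=m(\rho_{k+1})-m(\rho_kP_{\theta_k}),\qquad e_k:=M_k-m(\rho_kP_{\theta_{k-1}}^{\chi}).$$
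With an infinite pool, all three would vanish.

**Remark 2.1 (A special case).** Suppose $Q$ reveals $x$ with probability $\beta$ and otherwise erases it entirely. Take an infinite pool with no constraint or regularizer. Then $r_k=m(\rho_k)-\mu$ satisfies
$$r_{k+1}=\beta r_k+(1-\beta)\nabla f(\theta_k).$$
PCD steps along $-r_{k+1}$, which is the heavy-ball method. Look-ahead PCD steps along $-\beta r_{k+1}-(1-\beta)\nabla f(\theta_k)$, which is Nesterov's method. For general samplers the moments satisfy no such closed recursion.

## 3 Convergence Result and Proof Overview

Define
$$B:=16b\tau,\qquad C_0:=\max_\Theta f-f^*+B\Big(K(\rho_0,\theta_0)+\frac{R^2}\alpha\Big),$$
$$\zeta_N:=\frac{B^2(1+\alpha D^2)\,p\log(ND+2)+\alpha B^3(D+\sqrt p)^2+R\sqrt p}{N}.$$

**Theorem 1.** *Assume (A1)–(A3). Let $\alpha\le1/(2\tau\ell)$ if $\chi=0$, and $\alpha\le1/\ell$ if $\chi=1$. For an integer $T\ge B$, let $\bar\theta=\frac1T\sum_{k=T+1}^{2T}\theta_k$. Then*
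$$\mathbb Ef(\bar\theta)-f^*\le\frac{R^2}{2\alpha T}+C_0\exp\Big(-\frac{T-1}{B+1}\Big)+2\zeta_N.\tag{4}$$
*If (2) holds, then*
$$\mathbb Ef(\bar\theta)-f^*\le C_0\exp\Big(-\frac{T-1}{B+1+1/(\alpha\lambda)}\Big)+2\zeta_N.\tag{5}$$
*The bound (5) also holds for the iterate $\theta_T$, with $T\zeta_N/B$ in place of $2\zeta_N$.*

With $\chi=1$ and $\alpha=1/\ell$, the time constant in (5) is $O(b\tau+\kappa/\tau)$. When $\kappa>\tau^2$, it therefore helps to slow the sampler down. The *$q$-lazy* sampler applies $P_\theta$ with probability $q$ and otherwise stays put.

**Corollary 2.** *Assume (A1)–(A3). With $N$ polynomial in the problem parameters and $1/\epsilon$, the following numbers of rounds give $\mathbb Ef(\bar\theta)-f^*\le\epsilon$.*

1. *PCD with $\alpha=1/(2L)$ needs $\tilde O(\tau+LR^2/\epsilon)$ rounds, and $\tilde O(\tau+\kappa)$ rounds under (2).*
2. *Let $\tau'=\max\{\tau,R\sqrt{L/\epsilon}\}$, or $\tau'=\max\{\tau,\sqrt\kappa\}$ under (2). Look-ahead PCD with the $(\tau/\tau')$-lazy sampler and $\alpha=\tau'/L$ needs $\tilde O(\tau')$ rounds.*

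We now build the potential. Write
$$G_k=G(\rho_k,\theta_k),\qquad G_k^-=G(\rho_k,\theta_{k-1}),$$
and let $g_k$ and $g_k^-$ be the corresponding gradients in $\theta$. Define the last step and a prediction of the next step by
$$v_k:=\theta_k-\theta_{k-1},\qquad y_k:=v_k-\alpha(g_k-\chi g_k^-).$$
Each distribution $\rho$ gives a lower model of the objective,
$$S_\rho(\theta):=f(\theta)-K(\rho,\theta)+\chi G(\rho,\theta)\le f(\theta).$$
For $k\ge1$, the three components of the potential are
$$V_k:=\frac{|y_k|^2}{2\alpha}+\Big(1-\frac1{2\tau}\Big)G_k,\qquad u_k:=S_{\rho_k}(\theta_k)-f^*,\qquad d_k:=\frac{|\theta_k-\theta^*|^2}{2\alpha}.$$
We combine them as
$$W_k:=u_k+\frac B4V_k,\qquad\Phi_k:=W_k+\frac{d_k}B.$$
Finally, let $\delta:=(D+\sqrt p)/\sqrt N$ and
$$s_k:=B(1+\alpha D^2)\iota_k+\alpha B^2\delta^2+\frac{R\sqrt p}{NB}.$$

Theorem 1 follows from a one-step inequality. Its hypotheses are in force for the rest of this section.

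**Proposition 3.1.** *For $k\ge1$, we have $W_k\ge f(\theta_k)-f^*$ and*
$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-\frac1B\,\mathbb EW_{k+1}+s_k.$$
*Moreover, $\mathbb E\Phi_1\le C_0+s_0$.*

The first ingredient identifies the motion of the moments as a gradient.

**Lemma 3.2 (Momentum identity).** *If $K(\rho,0)<\infty$, then $G(\rho,\cdot)$ is convex on $\mathbb R^p$ and*
$$\nabla_\theta G(\rho,\theta)=m(\rho P_\theta)-m(\rho).$$
*For $\theta,\theta'\in\Theta$, with gradients $g$ and $g'$ at these points:*

1. *$G(\rho,\theta+w)\le G(\rho,\theta)+\langle g,w\rangle+\frac\ell2|w|^2$ for all $w\in\mathbb R^p$.*
2. *$|g|^2\le2\ell\,G(\rho,\theta)$.*
3. *$G(\rho,\theta')\le G(\rho,\theta)+\langle g',\theta'-\theta\rangle-|g'-g|^2/(2\ell)$.*
4. *$K(\rho,\theta)\le b\tau\,G(\rho,\theta)$.*

The chains interact only through the averages $M_k$. These carry little information about any one chain.

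**Lemma 3.3 (Finite pool).** *For $k\ge0$ and $t\ge1$:*

1. *$\mathbb E_k\rho_{k+1}=\rho_kP_{\theta_k}$, and $\sum_{i<t}\iota_i\le t\,p\log(ND+2)/N$.*
2. *$\mathbb EG_{k+1}^-\le(1-1/\tau)\,\mathbb EG_k+\iota_k$.*
3. *$\mathbb E_k\xi_k=0$ and $\mathbb E|\xi_k|^2\le D^2\iota_k/2$.*
4. *$\mathbb E|e_{k+1}|^2\le\delta^2$ and $|\mathbb E_ke_{k+1}|\le\sqrt p/(2N)$.*

Moving the parameter can increase $G$ by $\langle g_k,v_k\rangle$. Bounding this term in absolute value would force the parameter to move slowly. In $V_k$ it cancels against the cross term in $|y_k|^2/(2\alpha)$. Write $\varrho_k:=\delta\,(\mathbb E|v_{k+1}|^2)^{1/2}$.

**Lemma 3.4 (Energy).** *For $k\ge1$, we have $V_k\le|v_k|^2/\alpha+2G_k^-$ and*
$$\mathbb EV_{k+1}\le\mathbb EV_k-\frac{\mathbb EG_k}{2\tau}+\Big(1+\frac{\alpha D^2}4\Big)\iota_k+2\varrho_k.$$

This lemma gives a decrease proportional to $G_k$. The other two components give decreases proportional to the squared velocity and to $u_{k+1}$.

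**Lemma 3.5 (Lower model).** *For $k\ge1$,*
$$\mathbb Eu_{k+1}\le\mathbb Eu_k+b\,\mathbb EG_k-\frac{\mathbb E|v_{k+1}|^2}{2\alpha}+\varrho_k,\qquad \mathbb Ed_{k+1}\le\mathbb Ed_k-\mathbb Eu_{k+1}+\varrho_k+\frac{R\sqrt p}{2N}.$$

Proposition 3.1 follows by adding these inequalities with the weights in $\Phi_k$.

## 4 Examples

**Boltzmann machines.** Let $\mathcal X=\{\pm1\}^n$ with $\pi_0$ uniform. The features are the spins $x_i$ and the products $x_ix_j$ over the edges of a graph of maximum degree $\Delta$. Set $\theta_{ij}=0$ for non-edges.

**Proposition 4.1.** *Suppose that for some $\eta\in(0,1]$, every $\theta\in\Theta$ and every site $i$ satisfy*
$$\sum_{j\ne i}\big(e^{2|\theta_{ij}|}-1\big)\le\frac{1-\eta}2.$$
*Then random-scan Glauber dynamics satisfies (A1)–(A3) with $\ell=2(\Delta+1)/n$, $\tau=n/\eta$ and $b=9+4\log n$.*

This condition is convex and places no restriction on the external fields. It is a constant factor more restrictive than Dobrushin's condition.

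For fixed $\eta$ we get $L=O(\Delta)$, which is the correct order. Indeed, take a $\Delta$-regular graph and independent spins of mean $1/\sqrt2$. The sum of the $n\Delta/2$ edge features has variance at least $n\Delta^2/4$, so $\|\nabla^2A\|\ge\Delta/2$.

Under (2), PCD needs $\tilde O(n+\Delta/\lambda)$ single-site updates per chain, and look-ahead PCD needs $\tilde O(n+\sqrt{\Delta/\lambda})$. The corresponding bounds for restarted chains are $\tilde O(n\Delta/\lambda)$ and $\tilde O(n\sqrt{\Delta/\lambda})$.

**Log-concave families.** Let $\mathcal X\subset\mathbb R^n$ be a compact convex body, and let $\pi_0\propto e^{-U}$ on $\mathcal X$. The proximal sampler uses the channel $Q(x,\cdot)=\mathcal N(x,hI)$.

**Proposition 4.2.** *Suppose $\varphi$ is $\Gamma$-Lipschitz and $U-\langle\theta,\varphi\rangle$ is $c$-strongly convex for every $\theta\in\Theta$. For every $h>0$, the proximal sampler satisfies (A1)–(A3) with*
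$$\ell=\frac{\Gamma^2h}{1+ch},\qquad\tau=1+\frac1{ch},\qquad b=2.$$

Here $L=\Gamma^2/c$, the usual Poincaré bound on $\nabla^2A$. We count exact draws from $\pi_\theta(\cdot\mid y)$. These become easier as $h$ decreases, while the chain becomes slower. The PCD learning rate $c/(2\Gamma^2)$ does not depend on $h$, so it remains valid for an arbitrarily slow chain. The potential need not be smooth. For example, the result covers learning the weights of total-variation or hinge penalties added to a strongly convex $U$.

## 5 Conclusion and Open Questions

Under (A1)–(A3), a persistent pool pays for mixing once over the whole optimization. PCD then matches exact gradient descent, and one look-ahead sample lets it match accelerated gradient descent. Three questions remain.

1. How many chains are necessary? We have not tried to optimize the powers of $\tau$ in $\zeta_N$.
2. Does (A2) hold throughout Dobrushin's regime, or under spectral conditions on the couplings?
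3. Is there an analogue for the unadjusted Langevin algorithm, where the momentum identity is only approximate?

## References

- Y. Atchadé, G. Fort and E. Moulines. On perturbed proximal gradient algorithms. *JMLR*, 2017.
- D. Bakry and M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- L. Birgé and P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.
- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.
- P. Caputo, P. Dai Pra and G. Posta. Convex entropy decay via the Bochner–Bakry–Emery approach. *Ann. IHP Probab. Stat.*, 2009.
- L. Chamon, M. R. Karimi and A. Korba. Constrained sampling with primal-dual Langevin Monte Carlo. *NeurIPS*, 2024.
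- Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
- V. De Bortoli, A. Durmus, M. Pereyra and A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Statistics and Computing*, 2021.
- J. Domke. Maximum likelihood learning with arbitrary treewidth via fast-mixing parameter sets. *NeurIPS*, 2015.
- M. Fox and J. Shamma. Population games, stable games, and passivity. *Games*, 2013.
- M. Glasgow and M. Wootters. Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717, 2020.
- A. Hyvärinen. Consistency of pseudolikelihood estimation of fully visible Boltzmann machines. *Neural Computation*, 2006.
- B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.
- Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
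- I. Mitliagkas, C. Zhang, S. Hadjis and C. Ré. Asynchrony begets momentum, with an application to deep learning. *Allerton*, 2016.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- M. Schmidt, N. Le Roux and F. Bach. Minimizing finite sums with the stochastic average gradient. *Mathematical Programming*, 2017.
- T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. *ICML*, 2008.
- T. Tieleman and G. Hinton. Using fast weights to improve persistent contrastive divergence. *ICML*, 2009.
- P. F. Valsecchi Oliva, Ö. D. Akyildiz and A. Duncan. Uniform-in-time convergence bounds for persistent contrastive divergence algorithms. arXiv:2510.01944, 2025.
- A. Wibisono. Mixing time of the proximal sampler in relative Fisher information via strong data processing inequality. *COLT*, 2025.
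- L. Younes. Estimation and annealing for Gibbsian fields. *Ann. IHP Probab. Stat.*, 1988.

## A Proof of PCD Convergence

We first deduce the theorem from Proposition 3.1. We then prove the four lemmas and the proposition.

**Proof of Theorem 1.** Lemma 3.3(1) gives $\sum_{k<t}s_k\le t\zeta_N/B$. Proposition 3.1 gives $\Phi_k\ge W_k\ge f(\theta_k)-f^*\ge0$. Summing its one-step inequality and using convexity of $f$,
$$\mathbb Ef(\bar\theta)-f^*\le\frac1T\sum_{k=T+1}^{2T}\mathbb EW_k\le\frac BT\Big(\mathbb E\Phi_T+\sum_{k=T}^{2T-1}s_k\Big).\tag{6}$$

Let $\Psi_k=\mathbb E\Phi_k-R^2/(2\alpha B)$. Since $d_k\le R^2/(2\alpha)$, we have $\mathbb EW_k\ge\Psi_k$. Hence $(1+1/B)\Psi_{k+1}\le\Psi_k+s_k$, and so
$$\mathbb E\Phi_T\le\frac{R^2}{2\alpha B}+C_0e^{-(T-1)/(B+1)}+\sum_{k<T}s_k.$$
Substituting into (6) and using $B\le T$ proves (4).

Under (2), $W_k\ge\alpha\lambda d_k$. Thus $W_k/B\ge\Phi_k/\Lambda$, where $\Lambda=B+1/(\alpha\lambda)$. It follows that $(1+1/\Lambda)\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k+s_k$, and so
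$$\mathbb E\Phi_T\le C_0e^{-(T-1)/(\Lambda+1)}+\sum_{k<T}s_k.$$
This gives the bound for $\theta_T$. Substituting it into (6) gives (5). ∎

**Proof of Lemma 3.2.** The formula for $\pi_\theta(\cdot\mid y)$ gives
$$G(\rho,\theta)=G(\rho,0)-\langle\theta,m(\rho)\rangle+\mathbb E_{Y\sim\rho Q}A_Y(\theta).$$
Each $A_y$ is convex with bounded gradient $m(\pi_\theta(\cdot\mid y))$. Averaging this gradient over $Y\sim\rho Q$ gives $m(\rho P_\theta)$. This proves convexity and the identity.

Part 1 is (A1) averaged over $x\sim\rho$. Part 2 follows by taking $w=-g/\ell$, since $G\ge0$ on all of $\mathbb R^p$.

For part 3, convexity and part 1 give
$$G(\rho,\theta')+\langle g',\theta+w-\theta'\rangle\le G(\rho,\theta+w)\le G(\rho,\theta)+\langle g,w\rangle+\tfrac\ell2|w|^2.$$
Take $w=(g'-g)/\ell$ and rearrange.

For part 4, telescope (A3) and apply (A2):
$$K(\rho,\theta)\le b\sum_{t\ge0}G(\rho P_\theta^t,\theta)\le b\tau\,G(\rho,\theta).\qquad∎$$

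**Proof of Lemma 3.3.** Let $\omega^j$ collect the random seeds of chain $j$. These are i.i.d. across $j$, and $(M_1,\dots,M_t)$ is a symmetric function of them.

*Part 1.* The seed used to draw $X_{k+1}^1$ is independent of $X_k^1$ and $\mathcal F_k$ jointly. Hence
$$\mathbb E_k\rho_{k+1}=\mathrm{Law}(X_{k+1}^1\mid\mathcal F_k)=\rho_kP_{\theta_k}.$$
Therefore $\iota_k$ is the conditional mutual information $I(X_{k+1}^1;M_{k+1}\mid\mathcal F_k)$. Given $\mathcal F_k$, the state $X_{k+1}^1$ is a function of $\omega^1$. Data processing and the chain rule give the first inequality in
$$\sum_{i<t}\iota_i\le I(\omega^1;M_1,\dots,M_t)\le\frac1N I(\omega^1,\dots,\omega^N;M_1,\dots,M_t)\le\frac{tp\log(ND+2)}N.$$
The second uses symmetry and the superadditivity of mutual information over independent inputs. The third holds because each $M_i$ takes at most $(ND+2)^p$ values.

*Part 2.* By part 1,
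$$\mathbb EK(\rho_{k+1},\theta_k)=\mathbb EK(\rho_kP_{\theta_k},\theta_k)+\iota_k.$$
Since $\varphi$ and $\Theta$ are bounded, this also shows inductively that the relative entropies $K(\rho_k,\theta)$ are finite. Jensen's inequality gives
$$\mathbb E_k\mathrm{KL}(\rho_{k+1}Q\|\pi_{\theta_k}Q)\ge\mathrm{KL}(\rho_kP_{\theta_k}Q\|\pi_{\theta_k}Q).$$
Take expectations, subtract using (3), and apply (A2).

*Part 3.* Part 1 gives $\mathbb E_k\xi_k=0$. Also $|\xi_k|\le D\cdot\mathrm{TV}(\rho_{k+1},\rho_kP_{\theta_k})$, so Pinsker's inequality gives the second claim.

*Part 4.* Let
$$E=M_{k+1}-\frac1N\sum_j(P_{\theta_k}^\chi\varphi)(X_{k+1}^j).$$
By symmetry, $e_{k+1}=\mathbb E_{k+1}E$. The vector $E$ is the sum of a rounding error of norm at most $\sqrt p/(2N)$ and
$$\frac1N\sum_j\Big(\varphi(Z_{k+1}^j)-(P_{\theta_k}^\chi\varphi)(X_{k+1}^j)\Big).$$
Given $\mathcal F_k$ and all the $X_{k+1}^j$, these summands are independent, centered and of norm at most $D$. Hence $(\mathbb E|E|^2)^{1/2}\le\delta$ and $|\mathbb E_kE|\le\sqrt p/(2N)$. Jensen's inequality and the tower property finish the proof. ∎

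**Proof of Lemma 3.4.** Expand $|y_k|^2$ and apply Lemma 3.2(3) with $\theta=\theta_{k-1}$ and $\theta'=\theta_k$. The terms $\langle g_k,v_k\rangle$ cancel, leaving
$$\frac{|y_k|^2}{2\alpha}+G_k\le\frac{|v_k|^2}{2\alpha}+\chi\langle v_k,g_k^-\rangle+G_k^-+\frac\alpha2|g_k-\chi g_k^-|^2-\frac{|g_k-g_k^-|^2}{2\ell}.$$
If $\chi=1$, the last two terms have a nonpositive sum because $\alpha\le1/\ell$. If $\chi=0$, Lemma 3.2(2) bounds their sum by $\alpha\ell G_k\le G_k/(2\tau)$. In both cases,
$$V_k\le\frac{|v_k|^2}{2\alpha}+\chi\langle v_k,g_k^-\rangle+G_k^-.\tag{7}$$
The first claim follows from (7) and
$$|\langle v_k,g_k^-\rangle|\le\frac\ell2|v_k|^2+\frac{|g_k^-|^2}{2\ell}\le\frac{|v_k|^2}{2\alpha}+G_k^-.$$

For the second claim, apply firm nonexpansiveness of $\mathrm{prox}$ to two consecutive updates:
$$|v_{k+1}|^2\le\big\langle v_{k+1},\,v_k-\alpha(M_{k+1}-M_k)\big\rangle.$$
By the momentum identity,
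$$M_k=m(\rho_k)+\chi g_k^-+e_k,\qquad m(\rho_{k+1})=m(\rho_k)+g_k+\xi_k.$$
Therefore
$$v_k-\alpha(M_{k+1}-M_k)=(y_k-\alpha\xi_k)-\alpha\chi g_{k+1}^--\alpha(e_{k+1}-e_k).$$
Young's inequality for $\langle v_{k+1},y_k-\alpha\xi_k\rangle$ now gives
$$\frac{|v_{k+1}|^2}{2\alpha}+\chi\langle v_{k+1},g_{k+1}^-\rangle\le\frac{|y_k-\alpha\xi_k|^2}{2\alpha}-\langle v_{k+1},e_{k+1}-e_k\rangle.$$
Insert this into (7) at time $k+1$ and take expectations. Since $y_k$ is $\mathcal F_k$-measurable, Lemma 3.3(2)–(4) and Cauchy–Schwarz give
$$\mathbb EV_{k+1}\le\frac{\mathbb E|y_k|^2}{2\alpha}+\frac{\alpha D^2}4\iota_k+2\varrho_k+\Big(1-\frac1\tau\Big)\mathbb EG_k+\iota_k.$$
This is the claimed inequality. ∎

**Proof of Lemma 3.5.** Write $S_{\rho_{k+1}}=\sigma+\psi$, where
$$\sigma(\theta)=\langle\theta,m(\rho_{k+1})-\mu\rangle-K(\rho_{k+1},0)+\chi G(\rho_{k+1},\theta).$$
The function $\sigma$ is convex, and $\nabla\sigma(\theta_k)=M_{k+1}-\mu-e_{k+1}$. Since $\ell\le1/\alpha$, Lemma 3.2(1) and convexity give, for every $z\in\Theta$,
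$$\sigma(\theta_{k+1})\le\sigma(z)+\langle\nabla\sigma(\theta_k),\theta_{k+1}-z\rangle+\frac{|v_{k+1}|^2}{2\alpha}.$$
Optimality of the proximal step gives
$$\langle M_{k+1}-\mu,\theta_{k+1}-z\rangle+\psi(\theta_{k+1})-\psi(z)\le\frac{|z-\theta_k|^2-|z-\theta_{k+1}|^2-|v_{k+1}|^2}{2\alpha}.$$
Adding the two inequalities,
$$S_{\rho_{k+1}}(\theta_{k+1})\le S_{\rho_{k+1}}(z)+\frac{|z-\theta_k|^2-|z-\theta_{k+1}|^2}{2\alpha}+\langle e_{k+1},z-\theta_{k+1}\rangle.\tag{8}$$

First take $z=\theta_k$. By (3), $K-\chi G$ is convex in $\rho$ for either value of $\chi$. Jensen's inequality, followed by (A2) and (A3), gives
$$\mathbb E_kS_{\rho_{k+1}}(\theta_k)\le S_{\rho_kP_{\theta_k}}(\theta_k)\le S_{\rho_k}(\theta_k)+bG_k.$$
The last term of (8) has expectation at most $\varrho_k$. This proves the first inequality.

Next take $z=\theta^*$ and use $S_{\rho_{k+1}}(\theta^*)\le f^*$. The last term of (8) equals
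$$\langle e_{k+1},\theta^*-\theta_k\rangle-\langle e_{k+1},v_{k+1}\rangle.$$
By Lemma 3.3(4), its expectation is at most $R\sqrt p/(2N)+\varrho_k$. ∎

**Proof of Proposition 3.1.** Lemma 3.2(4) gives $u_k\ge f(\theta_k)-f^*-b\tau G_k$. Also $V_k\ge G_k/2$, so $\frac B4V_k\ge2b\tau G_k$. Hence $W_k\ge f(\theta_k)-f^*$.

Add the inequalities for $u$, $V$ and $d$ with weights $1$, $B/4$ and $1/B$. The coefficient of $\mathbb EG_k$ is $b-2b=-b$. The coefficient of $\varrho_k$ is $1+B/2+1/B\le B$, and
$$B\varrho_k\le\frac{\mathbb E|v_{k+1}|^2}{4\alpha}+\alpha B^2\delta^2.$$
We obtain
$$\mathbb E\Phi_{k+1}\le\mathbb E\Phi_k-b\,\mathbb EG_k-\frac{\mathbb E|v_{k+1}|^2}{4\alpha}-\frac{\mathbb Eu_{k+1}}B+\frac B4\Big(1+\frac{\alpha D^2}4\Big)\iota_k+\alpha B^2\delta^2+\frac{R\sqrt p}{2NB}.$$
The first claim of Lemma 3.4 and Lemma 3.3(2) give
$$\frac14\mathbb EV_{k+1}\le\frac{\mathbb E|v_{k+1}|^2}{4\alpha}+\frac12\mathbb EG_k+\frac12\iota_k.$$
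Since $b\ge1$ and $u_{k+1}/B+V_{k+1}/4=W_{k+1}/B$, the one-step inequality follows.

For the initial value, $u_1\le\max_\Theta f-f^*$ and $d_1\le R^2/(2\alpha)$. The last display with $k=0$ gives $\mathbb EV_1\le R^2/\alpha+2K(\rho_0,\theta_0)+2\iota_0$. Together these give $\mathbb E\Phi_1\le C_0+s_0$. ∎

## B Sampler Constants

Fix $\theta\in\Theta$ and drop it from the notation. We use three standard facts.

First, $G(\rho)$ is the relative entropy of $\rho(dx)Q(x,dy)$ with respect to $\rho Q(dy)\pi(dx\mid y)$. Both measures are linear in $\rho$, so $G$ is convex in $\rho$. Passing to the $x$-marginals gives $\mathrm{KL}(\rho\|\rho P)\le G(\rho)$.

Second, for a mixture $\bar\nu=\sum_iw_i\nu_i$,
$$\sum_iw_iK(\nu_i)=K(\bar\nu)+\sum_iw_i\,\mathrm{KL}(\nu_i\|\bar\nu).\tag{9}$$

Third, the squared Hellinger distance $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$ is jointly convex and at most $\mathrm{KL}(\nu\|\nu')$. Conversely, if $\nu\le C\nu'$ with $C\ge1$, then
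$$\mathrm{KL}(\nu\|\nu')\le(2+\log C)\,H^2(\nu,\nu').\tag{10}$$
This bound (Birgé and Massart, 1998) follows by integrating $t\log t-t+1\le(2+\log C)(\sqrt t-1)^2$, which holds for $0\le t\le C$.

**Lemma B.1.** *For $q\in(0,1]$, the $q$-lazy sampler satisfies (A1)–(A3) with constants $q\ell$, $\tau/q$ and $b+3+\log(1/q)$.*

*Proof.* Use the channel that outputs $(0,x)$ with probability $1-q$, and otherwise outputs $(1,Y)$ with $Y\sim Q(x,\cdot)$. Its sampler is $P'=(1-q)I+qP$, and its entropy loss is $qG$.

On an output $(0,x)$ the conditional log-partition function is linear, so (A1) holds with $q\ell$. Convexity gives $G(\rho P')\le(1-q/\tau)G(\rho)$, which is (A2).

By (9),
$$K(\rho)-K(\rho P')=q\big(K(\rho)-K(\rho P)\big)+(1-q)\,\mathrm{KL}(\rho\|\rho P')+q\,\mathrm{KL}(\rho P\|\rho P').$$
The first term is at most $qbG(\rho)$. By convexity, the second is at most $q\,\mathrm{KL}(\rho\|\rho P)\le qG(\rho)$. For the third, note that $\rho P\le\rho P'/q$ and $H^2(\rho P,\rho P')\le H^2(\rho P,\rho)\le G(\rho)$. So (10) bounds it by $q(2+\log(1/q))G(\rho)$.

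Finally, $\rho(P')^t$ is a binomial mixture of the measures $\rho P^i$. Convexity of $K$ gives $K(\rho(P')^t)\to0$. ∎

**Proof of Corollary 2.** Choose $N$ so that $\zeta_N\le\epsilon/6$. Part 1 is Theorem 1 with $1/\alpha=2L$.

For part 2, Lemma B.1 gives the constants $L/\tau'$, $\tau'$ and $b+3+\log(\tau'/\tau)$. Thus $\alpha=\tau'/L$ is admissible and $B=\tilde O(\tau')$. Under (2), we have $1/(\alpha\lambda)=\kappa/\tau'\le\tau'$, and (5) applies. Without (2), $T\ge B\ge16\tau'$ gives $R^2/(2\alpha T)\le\epsilon/32$, and (4) applies. ∎

**Proof of Proposition 4.1.** The channel outputs $(i,x_{-i})$ for a uniformly random site $i$. Let $P_i$ resample site $i$. For a set of sites $J$, define
$$G_J(\rho)=K(\rho)-\mathrm{KL}(\rho_{-J}\|\pi_{-J}),$$
where the subscript $-J$ denotes the marginal outside $J$. Then $P=\frac1n\sum_iP_i$ and $G=\frac1n\sum_iG_i$. Also
$$G_i(\rho)=\mathrm{KL}(\rho\|\rho P_i)=K(\rho)-K(\rho P_i).$$

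*(A1).* Given $x_{-i}$, the quantity $\langle w,\varphi\rangle$ is a constant plus $x_it_i$, where $t_i=w_i+\sum_{j\sim i}w_{ij}x_j$. Hoeffding's lemma bounds the bracket in (A1) by $t_i^2/2$. By Cauchy–Schwarz,
$$\sum_it_i^2\le(\Delta+1)\sum_i\Big(w_i^2+\sum_{j\sim i}w_{ij}^2\Big)\le2(\Delta+1)|w|^2.$$
Averaging over $i$ gives $\ell=2(\Delta+1)/n$.

*(A2).* We first show, by a Holley–Stroock comparison, that for $i\ne j$,
$$G_{\{i,j\}}(\rho)\le e^{2|\theta_{ij}|}\big(G_i(\rho)+G_j(\rho)\big).\tag{11}$$
Condition on all other spins. The conditional law $\pi'$ of $(x_i,x_j)$ under $\pi$ has a density $a$ with respect to a product measure $\nu$, where $a_{\max}/a_{\min}=e^{2|\theta_{ij}|}$. Recall that
$$\mathrm{Ent}_\nu F=\inf_{t>0}\mathbb E_\nu\big[F\log(F/t)-F+t\big],$$
and that the integrand is nonnegative. The averaged entropy in one coordinate has the same representation, with $t$ allowed to depend on the other coordinate. Combining this with tensorization of entropy for $\nu$,
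$$\mathrm{Ent}_{\pi'}F\le a_{\max}\mathrm{Ent}_\nu F\le a_{\max}\sum_{l\in\{i,j\}}\mathbb E_\nu\mathrm{Ent}_{\nu(\cdot\mid x_{-l})}F\le\frac{a_{\max}}{a_{\min}}\sum_{l\in\{i,j\}}\mathbb E_{\pi'}\mathrm{Ent}_{\pi'(\cdot\mid x_{-l})}F.$$
Taking $F=d\rho/d\pi$ and averaging over the other spins under $\pi$ proves (11).

Put $c_{ij}=e^{2|\theta_{ij}|}-1$. We have $G_j(\rho P_j)=0$. For $i\ne j$, data processing and (11) give
$$G_i(\rho P_j)\le G_{\{i,j\}}(\rho P_j)=G_{\{i,j\}}(\rho)-G_j(\rho)\le G_i(\rho)+c_{ij}\big(G_i(\rho)+G_j(\rho)\big).$$
By convexity,
$$G(\rho P)\le\frac1{n^2}\sum_{i\ne j}G_i(\rho P_j)\le\frac1{n^2}\sum_i\Big(n-1+2\sum_{j\ne i}c_{ij}\Big)G_i(\rho)\le\Big(1-\frac\eta n\Big)G(\rho).$$

*(A3).* By (9),
$$K(\rho)-K(\rho P)=G(\rho)+\frac1n\sum_i\mathrm{KL}(\rho P_i\|\rho P).$$
We have $\rho P_i\le n\,\rho P$, and the triangle inequality gives
$$H^2(\rho P_i,\rho P)\le2H^2(\rho P_i,\rho)+2H^2(\rho,\rho P)\le2G_i(\rho)+2G(\rho).$$
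So (10) gives $b=1+4(2+\log n)$. The chain is finite, irreducible and aperiodic, so $K(\rho P^t)\to0$. ∎

**Proof of Proposition 4.2.** We use the following facts about a $\sigma^{-2}$-strongly log-concave measure $\nu$ on a convex set. It satisfies the log-Sobolev inequality
$$\mathrm{Ent}_\nu F\le\frac{\sigma^2}2\,\mathbb E_\nu\frac{|\nabla F|^2}F$$
for smooth positive $F$ (Bakry and Émery, 1985; Bobkov and Ledoux, 2000). By Herbst's argument, every $1$-Lipschitz function is $\sigma^2$-sub-Gaussian under $\nu$. The variational formula for relative entropy then gives
$$|\mathbb E_{\nu'}X-\mathbb E_\nu X|^2\le2\sigma^2\,\mathrm{KL}(\nu'\|\nu).$$
Each posterior $\pi(\cdot\mid y)$ is such a measure, with $\sigma^2=h/(1+ch)$.

*(A1).* The function $\langle w,\varphi\rangle$ is $\Gamma|w|$-Lipschitz. Sub-Gaussianity gives $\ell=\Gamma^2\sigma^2$.

*(A2).* Let $r=d(\rho Q)/d(\pi Q)$, a smooth positive function. Differentiating the Gaussian convolutions gives
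$$\nabla\log r(y)=\frac1h\big(\mathbb E_\rho[X\mid y]-\mathbb E_\pi[X\mid y]\big).$$
This is bounded because $\mathcal X$ is compact, which justifies differentiating under the integrals below. The inequality for means gives
$$J:=\mathbb E_{\pi Q}\frac{|\nabla r|^2}r=\mathbb E_{\rho Q}|\nabla\log r|^2\le\frac{2\sigma^2}{h^2}G(\rho).$$
The density of $\rho P$ with respect to $\pi$ is $F(x)=\mathbb E\,r(x+\sqrt hZ)$, where $Z$ is standard Gaussian. By Cauchy–Schwarz, $\mathbb E_\pi[|\nabla F|^2/F]\le J$. The log-Sobolev inequality for the posteriors now gives
$$G(\rho P)=\mathbb E_{Y\sim\pi Q}\mathrm{Ent}_{\pi(\cdot\mid Y)}F\le\frac{\sigma^2}2J\le\frac{G(\rho)}{(1+ch)^2}.$$
This implies (A2), since $1-1/\tau=1/(1+ch)$.

*(A3).* By (3), the chain rule and the Gaussian log-Sobolev inequality,
$$K(\rho)-K(\rho P)=G(\rho)+\mathbb E_{x\sim\pi}\mathrm{Ent}_{Q(x,\cdot)}r\le G(\rho)+\frac h2J\le2G(\rho).$$
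Finally, the log-Sobolev inequality for $\pi$ gives $K(\rho P)\le J/(2c)\le\sigma^2G(\rho)/(ch^2)$. Applying this to $\rho P^t$ and using (A2) shows that $K(\rho P^{t+1})\to0$. ∎
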